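# Nonergodic convergence rates of the Peaceman-Rachford splitting method for convex optimization with a separable nonsmooth term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Peaceman-Rachford splitting method, without relaxation or safeguard, for minimizing $f+g$, where $f$ is closed, proper and convex, $g$ is convex with an $L$-Lipschitz gradient, and a minimizer exists. Han and Yuan obtained an $O(1/t)$ primal-dual gap for the average of the first $t$ iterates when the parameter satisfies $\mu<1/L$. We prove that if $f$ is separable, as the $l_1$ norm is, then the last iterate has a worst-case $O(1/t)$ rate for every $\mu>0$, in both the gap and the objective value. The bound is independent of the dimension, and the rate is $o(1/t)$ on each fixed problem. If $f$ is separable and both functions are piecewise linear-quadratic, the convergence is linear without strong convexity. Separability cannot be omitted from the worst-case bound: in $\mathbb R^5$, coupling just two coordinates in $f$ permits an error of order $t^{-4/5}$. For general $f$ and every $\mu>0$, we show that the objective errors are summable.

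**Key words:** Peaceman-Rachford splitting method, convex optimization, separable function, nonergodic convergence rate, linear convergence rate.

## 1 Introduction

We are concerned with the model
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x).\tag{1.1}$$
Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $g:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient. We assume that (1.1) has a solution $\hat x$, and write $F^*:=F(\hat x)$.

Often the proximal mapping of $f$ is cheap because $f$ is *separable*. By this we mean that, in the coordinates of some orthonormal basis,
$$f(x)=\sum_{i=1}^n f_i(x_i).\tag{1.2}$$
Examples include weighted $l_1$ norms, possibly after an orthogonal transform, the elastic net penalty, and the indicator functions of boxes and affine subspaces. The function $g$ may couple the variables arbitrarily. The standard instance is the $l_1$-$l_2$ model
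$$\min_{x\in\mathbb R^n}\ \|x\|_1+\tfrac12\|Ax-b\|^2.\tag{1.3}$$

Let $\mathcal L_\mu(x,y,\lambda):=f(x)+g(y)-\langle\lambda,x-y\rangle+\frac1{2\mu}\|x-y\|^2$ with $\mu>0$. From any $(y^0,\lambda^0)$, the Peaceman-Rachford splitting method (PRSM) generates
$$\begin{cases}
x^{k+1}=\arg\min_x\mathcal L_\mu(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-\frac1\mu(x^{k+1}-y^k),\\
y^{k+1}=\arg\min_y\mathcal L_\mu(x^{k+1},y,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-\frac1\mu(x^{k+1}-y^{k+1}).
\end{cases}\tag{1.4}$$
With $\hat\lambda:=-\nabla g(\hat x)$, we define
$$G(x,y):=f(x)+g(y)-\langle\hat\lambda,x-y\rangle-F^*,\qquad R:=\|y^0-\hat x+\mu(\lambda^0-\hat\lambda)\|,\qquad K:=1+\mu L.$$
Han and Yuan [10, Theorem 3.2] bounded the primal-dual gap $G$ at the average of the first $t$ iterates by $R^2/(4\mu t)$, assuming $\mu<1/L$. Ergodic $O(1/t)$ estimates without a restriction on $\mu$ were later given in [5, 6]. Averaging, however, can destroy the sparsity of the iterates, which is the purpose of a model such as (1.3). One would like the same rate for $x^t$ itself.

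The $O(1/t)$ results for the last iterate that we know of in the literature concern other schemes. Goldfarb, Ma and Scheinberg [9] add a skipping step that forces the objective to decrease. Other authors relax the fixed-point iteration by a factor $\vartheta$, where $\vartheta=1$ gives the Douglas-Rachford method and $\vartheta=2$ gives PRSM. Davis and Yin [7] proved an $o(1/t)$ objective error for the best iterate when $\vartheta<2$, and for the last iterate when $\vartheta=1$ and $\mu L$ is below about $1.247$. Addressing a conjecture in [1], Liu and Hu [12] recently found the exact last-iterate bound in two ranges: $\vartheta=1$ with $\mu L\le15/7$ and $t\ge2$, and $\vartheta\in[15/16,25/16]$ with $\mu L\le2\sqrt2-1$.

The situation for linear convergence is similar. The rates for PRSM in [4, 8, 10] need strong convexity, which for (1.3) means that $A$ has full column rank. The error bound theory of [16] avoids strong convexity but requires an averaged operator, and its authors point out that it does not apply to PRSM.

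The obstacle is that the fixed-point residual of PRSM need not tend to zero (see Remark 3.1). We therefore compare iterates that are *four* steps apart. When $f$ is separable, its reflection acts on differences of iterates approximately as a diagonal sign matrix that depends on the parity of the iteration. Two such matrices commute, so their effect cancels after four steps. From this we shall derive, for separable $f$ and every $\mu>0$,
$$G(x^t,y^t)\le \frac{CKR^2}{\mu t},\qquad F(x^t)-F^*\le\frac{CK^3R^2}{\mu t}\qquad(t\ge2),\tag{1.5}$$
where $C$ is an absolute constant.

Section 2 collects the basic relations. Section 3 treats general $f$ and proves that the objective errors are summable. In Section 4 we establish (1.5) and its $o(1/t)$ refinement. Section 5 derives linear convergence for piecewise linear-quadratic problems with separable $f$, including (1.3) with an arbitrary matrix $A$. Section 6 shows that the order $1/t$, the factor $K$ in the gap estimate and the separability assumption cannot be dispensed with. Section 7 concludes the paper.

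## 2 Preliminaries

We first normalize the problem. Replace $f$ and $g$ by
$$\mu\big[f(\hat x+\cdot)-f(\hat x)-\langle\hat\lambda,\cdot\rangle\big]\quad\text{and}\quad\mu\big[g(\hat x+\cdot)-g(\hat x)+\langle\hat\lambda,\cdot\rangle\big],$$
and replace $(x,y,\lambda)$ by $(x-\hat x,\,y-\hat x,\,\mu(\lambda-\hat\lambda))$. The new iterates satisfy (1.4) with parameter $1$. Separability is preserved, and $G$ and $F-F^*$ are multiplied by $\mu$. Let $\kappa:=K-1$. In all lemmas and proofs we may thus assume that
$$\mu=1,\qquad f,g\ge0,\qquad f(0)=g(0)=0,\qquad \nabla g\text{ is }\kappa\text{-Lipschitz}.$$
The theorems are stated in the original variables. Since (1.4) is invariant under orthogonal changes of coordinates, we take the basis in (1.2) to be the standard one.

Put $w^k:=y^k+\lambda^k$ for $k\ge0$, so that $\|w^0\|=R$. For $k\ge1$, put $s^k:=\lambda^{k-\frac12}$ and $p^k:=-\lambda^k$. The optimality conditions in (1.4) give $s^k\in\partial f(x^k)$ and $p^k=\nabla g(y^k)$, and the multiplier updates give
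$$w^{k-1}=x^k+s^k,\qquad z^k:=x^k-s^k=y^k+p^k,\qquad w^k=y^k-p^k=z^k-2p^k.\tag{2.1}$$
This is the fixed-point form of [11]: $w^k=Tw^{k-1}$, where $T:=(2\operatorname{prox}_g-I)(2\operatorname{prox}_f-I)$ is nonexpansive and $T0=0$. By (2.1), for $j,k\ge1$,
$$\langle x^j-x^k,s^j-s^k\rangle+\langle y^j-y^k,p^j-p^k\rangle=\tfrac14\big(\|w^{j-1}-w^{k-1}\|^2-\|w^j-w^k\|^2\big).\tag{2.2}$$
We shall use the Baillon-Haddad inequality [3],
$$\|\nabla g(y)-\nabla g(y')\|^2\le\kappa\langle\nabla g(y)-\nabla g(y'),y-y'\rangle.\tag{2.3}$$

For $k\ge1$ let
$$\alpha_k:=\langle x^k,s^k\rangle=\tfrac14(\|w^{k-1}\|^2-\|z^k\|^2),\qquad \beta_k:=\langle y^k,p^k\rangle=\tfrac14(\|z^k\|^2-\|w^k\|^2).$$
Convexity, (2.3) and telescoping yield
$$0\le f(x^k)\le\alpha_k,\quad 0\le g(y^k)\le\beta_k,\quad \|p^k\|^2\le\kappa\beta_k,\quad \sum_{k\ge1}(\alpha_k+\beta_k)\le\frac{R^2}4.\tag{2.4}$$
The resulting bound on the sum of the gaps is the one underlying [10, Theorem 3.2].

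Let $Z:=\{w:T^2w=w\}$, a closed set containing $0$, and define
$$\Delta_\ell(k):=\|w^{k+\ell}-w^k\|,\qquad d_k:=\operatorname{dist}(w^k,Z).$$
Since $T$ is nonexpansive and $T(Z)\subset Z$, the sequences $\|w^k\|$, $\Delta_\ell(k)$ and $d_k$ are nonincreasing in $k$, and
$$\Delta_\ell(k)\le2d_k\le 2R\quad\text{for even }\ell.\tag{2.5}$$

Finally, let $B$ be a finite set of positive indices. With sums over the two-element subsets $\{j,l\}$ of $B$, set
$$E_i(B):=\sum(x_i^j-x_i^l)(s_i^j-s_i^l),\qquad E_g(B):=\sum\langle y^j-y^l,p^j-p^l\rangle,\qquad E(B):=\sum_{i=1}^nE_i(B)+E_g(B).$$
For a real sequence $(a^j)$ we write $\operatorname{osc}_Ba:=\max_{j\in B}a^j-\min_{j\in B}a^j$.

**Lemma 2.1.** *Let $f$ be separable. Then every term in the above sums is nonnegative, and for every coordinate $i$ and all $j,l,j',l'\in B$,*
$$(\operatorname{osc}_Bx_i)(\operatorname{osc}_Bs_i)\le E_i(B),\tag{2.6}$$
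$$\|p^j-p^l\|^2\le\kappa E_g(B),\qquad |\langle p^j-p^l,y^{j'}-y^{l'}\rangle|\le E_g(B).\tag{2.7}$$

*Proof.* Separability gives $s_i^j\in\partial f_i(x_i^j)$, so nonnegativity follows from monotonicity. The points $(x_i^j,s_i^j)$, $j\in B$, are therefore totally ordered in the componentwise order of $\mathbb R^2$. The least and the greatest of them realize both oscillations, which proves (2.6).

The first part of (2.7) follows from (2.3). For the second, let $D(j,l):=g(y^j)-g(y^l)-\langle p^l,y^j-y^l\rangle\ge0$. The sum of $D$ over all ordered pairs in $B$ equals $E_g(B)$. The standard four-point identity for Bregman distances reads
$$\langle p^j-p^l,y^{j'}-y^{l'}\rangle=[D(j',l)+D(l',j)]-[D(j',j)+D(l',l)].$$
If $j'\ne l'$, both brackets lie in $[0,E_g(B)]$. If $j'=l'$, there is nothing to prove. □

## 3 Sublinear convergence rate for general $f$

Separability is not assumed in this section. We begin by passing from the gap to the objective value.

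**Lemma 3.1.** *For $k\ge2$, we have $F(x^k)\le\alpha_k+\frac{K^2}2(\beta_{k-1}+\beta_k)$.*

*Proof.* By the descent lemma and (2.4),
$$g(y^j\pm p^j)\le g(y^j)+(1+\tfrac\kappa2)\|p^j\|^2\le K^2\beta_j\qquad(j\ge1).$$
By (2.1), $x^k$ is the midpoint of $y^{k-1}-p^{k-1}$ and $y^k+p^k$. Convexity of $g$ and $f(x^k)\le\alpha_k$ finish the proof. □

Next we show that iterates two steps apart approach each other.

**Lemma 3.2.** *We have $\sum_{k\ge0}\Delta_2(k)^2\le16KR^2$. Consequently, $\sqrt t\,\Delta_2(t)\le4\sqrt KR$ and $\sqrt t\,\Delta_2(t)\to0$.*

*Proof.* Let $k\ge1$. The subgradient inequality and (2.4) give
$$\langle s^{k+1},x^k\rangle\le f(x^k)-f(x^{k+1})+\alpha_{k+1}\le\alpha_k+\alpha_{k+1}.$$
Since $2s^{k+1}=w^k-z^{k+1}$ and $2x^k=w^{k-1}+z^k$, expansion gives
$$4\langle s^{k+1},x^k\rangle=\tfrac12\|z^{k+1}-w^{k-1}\|^2-2\|p^k\|^2+2\alpha_{k+1}-2\alpha_k+\langle w^k,w^{k-1}\rangle-\langle z^{k+1},z^k\rangle.$$
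By monotonicity of $\nabla g$,
$$\langle z^{k+1},z^k\rangle-\langle w^{k+1},w^k\rangle=2\langle y^{k+1},p^k\rangle+2\langle y^k,p^{k+1}\rangle\le2\beta_k+2\beta_{k+1}.$$
Combining these three relations, we obtain
$$\tfrac12\|z^{k+1}-w^{k-1}\|^2\le6\alpha_k+2\alpha_{k+1}+(2+2\kappa)\beta_k+2\beta_{k+1}+\langle w^{k+1},w^k\rangle-\langle w^k,w^{k-1}\rangle.$$
Summation, (2.4) and $\|w^k\|\le R$ show that $\sum_{k\ge1}\|z^{k+1}-w^{k-1}\|^2\le(8+\kappa)R^2$. Since $\Delta_2(k-1)^2\le2\|z^{k+1}-w^{k-1}\|^2+8\|p^{k+1}\|^2$, it follows that $\sum_{k\ge0}\Delta_2(k)^2\le(16+4\kappa)R^2$. The other assertions hold because $\Delta_2$ is nonincreasing. □

**Theorem 3.1.** *For every $\mu>0$, the PRSM scheme (1.4) has the following properties.*

1) *$\displaystyle\sum_{k\ge2}\big(F(x^k)-F^*\big)\le\frac{K^2R^2}{4\mu}$. In particular, the average of $x^2,\dots,x^{t+1}$ has objective error at most $K^2R^2/(4\mu t)$, and $\min_{1\le k\le t}F(x^k)-F^*=o(1/t)$.*

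2) *The sequence $x^k$ converges to a solution $x^\infty$ of (1.1), and $\lambda^k\to\hat\lambda$. Moreover, there is a vector $v$ such that $y^{2k}\to x^\infty+v$ and $y^{2k+1}\to x^\infty-v$.*

*Proof.* Summing Lemma 3.1 and using (2.4) gives the bound in 1). Its two consequences follow from convexity and from the vanishing of the tails of the series.

Let $\bar w$ be a cluster point of the bounded sequence $w^{2k}$. By Lemma 3.2, $T^2\bar w=\bar w$. Hence $\|w^{2k}-\bar w\|$ is nonincreasing, so $w^{2k}\to\bar w$ and $w^{2k+1}\to T\bar w$. Also $p^k\to0$ by (2.4). Since
$$x^k=\tfrac12(w^{k-1}+w^k)+p^k,\qquad y^k=w^k+p^k,\tag{3.1}$$
the limits in 2) hold with $x^\infty=\frac12(\bar w+T\bar w)$ and $v=\frac12(\bar w-T\bar w)$. By 1) and lower semicontinuity, $x^\infty$ is a solution. □

**Remark 3.1.** The convergence of $\lambda^k$ also follows from [7, Theorem 2.1]. The vector $v$ can be nonzero, in line with the classical examples of nonconvergence in [11]. For $f=|\cdot|$, $g=0$, $\mu=1$ and $(y^0,\lambda^0)=(\frac12,0)$, we get $x^k=0$ and $y^k=(-1)^k/2$. Thus the convergence of $y^k$ asserted in [10, Theorem 3.1] has to be replaced by assertion 2).

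## 4 Sublinear convergence rate in the nonergodic sense

In this section $f$ is separable. Our aim is to prove $\Delta_4(t)=O(1/t)$, a nonlinear counterpart for $T^4$ of the Ritt property of linear operators (see [2]). The key step is an estimate of second differences.

**Lemma 4.1.** *Let $f$ be separable, let $m$ be a positive multiple of $4$, and let $t\ge0$. Then*
$$\sum_{k\ge t}\|w^{k+2m}-2w^{k+m}+w^k\|^2\le45^2Km\Big(\frac m2\Delta_4(t)+\Delta_2(t)\Big)^2.\tag{4.1}$$

*Proof.* For any sequence $(a^j)$, write $\delta a^j:=a^{j+m}-a^j$ and $\delta^2a^j:=a^{j+2m}-2a^{j+m}+a^j$. Absolute values of vectors, and inequalities between vectors, are understood componentwise.

Fix $k\ge0$ and put $h:=\delta^2w^k$. For $r\ge1$ define
$$A_r:=\{k+\rho+lm:\ 1\le\rho\le4,\ \rho\equiv r\ (\mathrm{mod}\ 2),\ l=0,1,2\},\qquad B_r:=A_r\cup\{k+r,\,k+r+m\},$$
and let $S_k:=\sum_{r=1}^mE(B_r)$. The set $A_r$ has six elements and depends only on the parity of $r$. Steps 1–3 prove that
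$$\|h\|\le17\sqrt{KS_k}.\tag{4.2}$$

*Step 1: sign matrices.* For $r\ge1$, define a diagonal matrix $J_r$ and a vector $u^{k+r}$ by
$$\big((J_r)_{ii},\,u_i^{k+r}\big):=\begin{cases}(1,\ s_i^{k+r})&\text{if }\operatorname{osc}_{A_r}s_i\le\operatorname{osc}_{A_r}x_i,\\(-1,\,-x_i^{k+r})&\text{otherwise.}\end{cases}$$
In both cases (2.1) gives $w^{k+r}=J_rw^{k+r-1}-2(u^{k+r}+p^{k+r})$.

Let $P_0:=I$ and $P_r:=J_r\cdots J_1$. The matrices $J_r$ commute, $J_r^2=I$ and $J_{r+2}=J_r$. Therefore $P_{r+4}=P_r$, and
$$P_rw^{k+r}-P_{r-1}w^{k+r-1}=-2P_r(u^{k+r}+p^{k+r}).\tag{4.3}$$
Since $4$ divides $m$, identity (4.3) remains true when $\delta$ or $\delta^2$ is applied to $w$, $u$ and $p$. Summing the $\delta$ version over $r=1,\dots,m$ yields
$$h=-2\sum_{r=1}^mP_r(\delta u^{k+r}+\delta p^{k+r}).\tag{4.4}$$
Summing the $\delta^2$ version yields
$$P_\rho\delta^2w^{k+\rho}-h=-2\sum_{r=1}^\rho P_r(\delta^2u^{k+r}+\delta^2p^{k+r})\qquad(0\le\rho\le4).$$
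For $\rho\ge1$, replacing $w$ by $y=w+p$ on the left only changes the coefficient of the last $p$-term from $-2$ to $-1$. Thus the vector $b:=2\sum_{r=1}^4(|\delta^2u^{k+r}|+|\delta^2p^{k+r}|)$ satisfies
$$|P_{\rho-1}\delta^2w^{k+\rho-1}-h|\le b,\qquad|P_\rho\delta^2y^{k+\rho}-h|\le b\qquad(1\le\rho\le4).\tag{4.5}$$

*Step 2: the size of $b$.* Let $1\le r\le4$. The three indices occurring in $\delta^2u^{k+r}$ belong to $A_r$. Hence (2.6) gives
$$|\delta^2u_i^{k+r}|\le2\min\{\operatorname{osc}_{A_r}x_i,\operatorname{osc}_{A_r}s_i\}\le2\sqrt{E_i(A_r)}.$$
Similarly, $\|\delta^2p^{k+r}\|\le2\sqrt{\kappa E_g(A_r)}$ by (2.7). The Cauchy-Schwarz inequality then gives $\|\delta^2u^{k+r}\|+\|\delta^2p^{k+r}\|\le2\sqrt{KE(A_r)}$. Since $\sum_{r=1}^4E(A_r)=\frac4m\sum_{r=1}^mE(A_r)\le\frac4mS_k$, we conclude that
$$\|b\|\le4\sqrt K\sum_{r=1}^4\sqrt{E(A_r)}\le16\sqrt{KS_k/m}.\tag{4.6}$$

*Step 3: testing (4.4).* Define $\phi$ by the shrinkage $\phi_i:=\operatorname{sign}(h_i)\max\{|h_i|-b_i,0\}$. Then $|\phi-h|\le b$ and $\|\phi\|^2\le\langle\phi,h\rangle$. Let $1\le r\le m$, and choose $\rho\in\{1,2,3,4\}$ with $\rho\equiv r\pmod4$. Thus $P_r=P_\rho$ and $A_r=A_\rho$.

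By the first inequality in (4.5) and by (2.1),
$$|\phi_i|\le|\delta^2w_i^{k+\rho-1}|=|\delta^2x_i^{k+\rho}+\delta^2s_i^{k+\rho}|\le4\max\{\operatorname{osc}_{A_r}x_i,\operatorname{osc}_{A_r}s_i\}.$$
If $(J_r)_{ii}=1$, we therefore have $|\phi_i|\le4\operatorname{osc}_{B_r}x_i$, while $|\delta u_i^{k+r}|\le\operatorname{osc}_{B_r}s_i$. If $(J_r)_{ii}=-1$, the same holds with $x$ and $s$ interchanged. In either case (2.6) applies, and
$$|\langle P_r\phi,\delta u^{k+r}\rangle|\le4\sum_{i=1}^nE_i(B_r).\tag{4.7}$$

By the second inequality in (4.5), $\|P_r\phi-\delta^2y^{k+\rho}\|\le2\|b\|$. The vector $\delta^2y^{k+\rho}$ is a sum of two differences $y^{j'}-y^{l'}$ with $j',l'\in B_r$. Hence (2.7) gives
$$|\langle P_r\phi,\delta p^{k+r}\rangle|\le2E_g(B_r)+2\|b\|\sqrt{\kappa E_g(B_r)}.\tag{4.8}$$

Taking the inner product of (4.4) with $\phi$ and using (4.6)–(4.8), we find
$$\|\phi\|^2\le8S_k+4\|b\|\sqrt{\kappa mS_k}\le72KS_k.$$
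Since $m\ge4$, we get $\|h\|\le\|\phi\|+\|b\|\le(\sqrt{72}+8)\sqrt{KS_k}$. This proves (4.2).

*Step 4: summation over $k$.* For fixed $r\le m$, the set $B_r$ is the translate by $k$ of a fixed set of at most eight positive integers. Each of its at most $28$ pairs has the form $\{k+a,k+a+\ell\}$, with $a\ge1$, $\ell$ even and $\ell\le2m+2$. By (2.2), such a pair contributes
$$\tfrac14\big(\Delta_\ell(k+a-1)^2-\Delta_\ell(k+a)^2\big)$$
to $E(B_r)$. The sum of these contributions over $k\ge t$ is at most $\frac14\Delta_\ell(t)^2$.

We can split $\ell$ into at most $m/2$ steps of length four and at most one step of length two. Thus $\Delta_\ell(t)\le\frac m2\Delta_4(t)+\Delta_2(t)$, and
$$\sum_{k\ge t}S_k\le7m\Big(\frac m2\Delta_4(t)+\Delta_2(t)\Big)^2.$$
Together with (4.2) and $7\cdot17^2\le45^2$, this proves (4.1). □

We recover first differences from second differences by the dyadic identity familiar from Marchaud's inequality in approximation theory.

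**Lemma 4.2.** *Let $f$ be separable, let $t\ge1$, and let $M\ge4$ be a power of two. Then*
$$\Delta_4(2t)\le\frac{8d_t}M+109\sqrt{\frac{KM}t}\,\Delta_4(t)+154\sqrt{\frac Kt}\,\Delta_2(t).\tag{4.9}$$

*Proof.* Let $m$ range over the powers of two with $4\le m\le M/2$. By telescoping,
$$w^{k+4}-w^k=\frac4M(w^{k+M}-w^k)-\sum_m\frac2m\,(w^{k+2m}-2w^{k+m}+w^k).$$
Take the root mean square of the norms over $k=t,\dots,2t-1$. On the left it is at least $\Delta_4(2t)$. Minkowski's inequality, (2.5) and (4.1) therefore give
$$\Delta_4(2t)\le\frac{8d_t}M+45\sqrt{\frac Kt}\sum_m\Big(\sqrt m\,\Delta_4(t)+\frac2{\sqrt m}\Delta_2(t)\Big).$$
It remains to use $\sum_m\sqrt m\le(1+\sqrt2)\sqrt M$ and $\sum_m2/\sqrt m\le2+\sqrt2$. □

We can now prove the main result.

**Theorem 4.1.** *For (1.1), let $f$ be separable, and let $\mu>0$ be arbitrary. With $C=3\cdot10^7$, the iterates of the PRSM scheme (1.4) satisfy*
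$$G(x^t,y^t)\le\frac{C(1+\mu L)R^2}{\mu t}\quad(t\ge1),\qquad F(x^t)-F^*\le\frac{C(1+\mu L)^3R^2}{\mu t}\quad(t\ge2).$$
*Moreover, for each fixed problem, parameter and starting point, both quantities are $o(1/t)$.*

*Proof.* Put $c_0:=2\cdot10^5$ and $a_t:=t\Delta_4(t)$. For $t\ge4c_0K$, let $M$ be the largest power of two not exceeding $t/(c_0K)$. Then $M\ge4$, $M>t/(2c_0K)$ and $109\sqrt{KM/t}\le\frac14$. Multiplying (4.9) by $2t$, we obtain
$$a_{2t}\le\tfrac12a_t+32c_0Kd_t+308\sqrt{Kt}\,\Delta_2(t).\tag{4.10}$$
By (2.5) and Lemma 3.2, the last two terms add up to at most $33c_0KR$. For $t<4c_0K$, (2.5) gives $a_{2t}\le16c_0KR$ directly, and also $a_1\le2R$. Induction now shows that
$$a_\tau\le66c_0KR\quad\text{for every power of two }\tau.$$
The proof of Theorem 3.1 gives $d_t\to0$, and Lemma 3.2 gives $\sqrt t\,\Delta_2(t)\to0$. Hence (4.10) also implies that $a_\tau\to0$ along the powers of two.

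Let $t\ge8$, and let $\tau$ be the largest power of two not exceeding $t-4$. Then $\tau\ge t/4$, and
$$\sum_{k=t-3}^t(\alpha_k+\beta_k)=\frac{\|w^{t-4}\|^2-\|w^t\|^2}4\le\frac R2\Delta_4(\tau)\le\frac{2Ra_\tau}t.$$
By (2.4) and Lemma 3.1, the left-hand side bounds both $G(x^t,y^t)=f(x^t)+g(y^t)$ and $F(x^t)/K^2$. Since $132c_0\le C$, the assertions follow for $t\ge8$. For $t<8$, the bounds follow directly from (2.4) and Lemma 3.1. □

**Remark 4.1.** The value of $C$ is very conservative, and we have not tried to optimize it. The theorem determines the order of convergence, with a constant independent of $n$, $f$, $g$ and $\mu$. The scheme itself needs no knowledge of $L$.

## 5 Linear convergence rate

Lemma 4.2 also allows us to use an error bound, although $T$ need not be averaged. Recall that a function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use two known facts.

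(i) The proximal mapping of a closed proper convex piecewise linear-quadratic function is piecewise affine [14, Proposition 12.30].

(ii) If $U:\mathbb R^n\to\mathbb R^n$ is continuous and piecewise affine with $\operatorname{Fix}U\neq\emptyset$, then there are $c_1,\varepsilon>0$ such that $\operatorname{dist}(w,\operatorname{Fix}U)\le c_1\|Uw-w\|$ whenever $\operatorname{dist}(w,\operatorname{Fix}U)\le\varepsilon$. See [13] and [16, Theorem 4].

**Theorem 5.1.** *For (1.1), let $f$ be separable, and let $f$ and $g$ be piecewise linear-quadratic. For every $\mu>0$ and every starting point, all the limits in Theorem 3.1, part 2), are approached R-linearly, and $G(x^t,y^t)$ and $F(x^t)-F^*$ tend to zero R-linearly. In particular, this holds for (1.3) with any matrix $A$.*

*Proof.* The normalization preserves the hypotheses, so $T^4$ is piecewise affine by (i). If an orbit starts at a fixed point of $T^4$, then $\Delta_2(4j)=\Delta_2(0)$ for all $j$, and Lemma 3.2 forces $\Delta_2(0)=0$. Thus $\operatorname{Fix}T^4=Z$. Since $d_k\to0$, fact (ii) gives $d_k\le c_1\Delta_4(k)$ for all large $k$.

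Apply Lemma 4.2 to the orbit starting at $w^k$. By (2.5),
$$\Delta_4(k+2t)\le\Big(\frac8M+218\sqrt{\frac{KM}t}+308\sqrt{\frac Kt}\Big)d_k.$$
Choose first $M$ and then $t$ so that the factor in parentheses is at most $1/(2c_1)$. Then $d_{k+2t}\le d_k/2$ for all large $k$, so $d_k\to0$ R-linearly.

Letting $\ell\to\infty$ in (2.5) shows that $w^k$ lies within $2d_k$ of the limit of the iterates of the same parity. Furthermore,
$$\alpha_{k+1}+\beta_{k+1}\le\tfrac14(\|w^k\|^2-\|w^{k+2}\|^2)\le Rd_k.$$
All the assertions now follow from (2.4), (3.1) and Lemma 3.1. □

## 6 Sharpness of the nonergodic rate

In the examples of this section, $\mu=1$, $\hat x=\hat\lambda=\lambda^0=0$ and $y^0=w^0$.

The worst-case order $1/t$ is optimal, by the usual proximal point example (cf. [15]). Take $g=0$, $f(x)=|x|/(4t-2)$ and $w^0=1$. Then $x^t=\frac12$, and both errors equal $1/(8t-4)$.

We next show that, in a gap estimate valid for all $t$, the factor $1+\mu L$ cannot be replaced by one of smaller order.

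**Theorem 6.1.** *Let $L>0$ and $t=1+\lfloor L\rfloor$. There is an instance of (1.1) with separable $f$ and $\mu=R=1$ such that $G(x^t,y^t)\ge(1+L)/(16e^2t)$.*

*Proof.* Let $n=2t-1$ and $V:=\{x:x_{2j-1}=x_{2j},\ 1\le j<t\}$. With $\iota_V$ the indicator function of $V$, put
$$f(x):=\iota_V(x)+\tfrac12x_n^2,\qquad g(y):=\frac L4\sum_{j=1}^{t-1}(y_{2j}-y_{2j+1})^2,\qquad w^0:=e_1.$$
Rotating each pair $(x_{2j-1},x_{2j})$ by $\pi/4$ shows that $f$ is separable, and $\nabla g$ is $L$-Lipschitz.

The map $2\operatorname{prox}_f-I$ swaps coordinates $2j-1$ and $2j$ and annihilates the last coordinate. The linear map $2\operatorname{prox}_g-I$ fixes $e_1$, acts separately on each pair $(2j,2j+1)$, and sends $e_{2j}$ to $(e_{2j}+Le_{2j+1})/(1+L)$. By induction, for $k\le t-1$ the vector $w^k$ is supported on the first $2k+1$ coordinates, and $w^k_{2k+1}=(L/(1+L))^k$. Since $x_n^t=w_n^{t-1}/2$,
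$$G(x^t,y^t)\ge\frac18\Big(\frac L{1+L}\Big)^{2\lfloor L\rfloor}\ge\frac1{8e^2}.$$
Finally, $t\ge(1+L)/2$. □

If two coordinates are coupled in $f$, the reflections at even and odd steps need not commute, and their product can be a rotation. This is enough to destroy the rate, even in a fixed dimension and with $\mu<1/L$.

**Theorem 6.2.** *For infinitely many $t$ there is an instance of (1.1) in $\mathbb R^5$, depending on $t$, with $\mu=1$, $L=\frac12$, $R\le2$ and a real-valued $f$ of the form $f_0(x_1,x_2)+|x_3|+|x_4|+|x_5|$, such that*
$$\min\{G(x^t,y^t),\ F(x^t)-F^*\}\ge t^{-4/5}/480.$$

*Proof.* Write points of $\mathbb R^5$ as $(\zeta;v)\in\mathbb C\times\mathbb R^3$. For an integer $N\ge32$, put
$$\theta:=\pi/N<0.1,\qquad q:=\theta^2\sin(\theta/2),\qquad\eta:=4\theta^5,\qquad a:=\theta^2(1+\mathrm i)e^{\mathrm i\theta/2},\qquad c:=(-\mathrm iq;\,\eta,0,0).$$
Let $\tau$ be the largest multiple of $2N$ not exceeding $1/(4\eta)$. Since $2N\le1/(8\eta)$, we have $\tau\ge1/(8\eta)$. Let $W$ be the closed cone $\{|\arg\zeta|\le\theta/2\}$, and define
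$$f(\zeta;v):=\operatorname{dist}(\zeta,W)+q\operatorname{Re}\zeta+\|v\|_1,\qquad g_0(y):=H(\langle c,y\rangle).$$
Here $H(0)=0$, and $H'(u)$ is the projection of $u/(4\|c\|^2)$ onto $[-1,1]$. Since $\operatorname{dist}(\zeta,W)\ge\max\{-\operatorname{Re}\zeta,0\}$, we have $f(\zeta;v)\ge\|v\|_1$. The function $g_0$ is convex and nonnegative, with a $\frac14$-Lipschitz gradient.

*Step 1: the orbit for $(f,g_0)$.* Let $\omega^k:=a+\theta^2e^{-\mathrm ik\theta}$ for even $k$, and $\omega^k:=\bar a+\theta^2e^{\mathrm ik\theta}$ for odd $k$. We claim that the iterates up to index $\tau$ are
$$w^k=\big(q+\omega^k;\ (-1)^k(1-2k\eta),\,(-1)^k,\,(-1)^k\big),\qquad y^k=w^k+(-1)^kc\quad(k\ge1),$$
where the first formula also defines $w^0$. Note that $\|w^0\|\le2$.

If $|\omega-a|\le\theta^2$, then $\omega e^{-\mathrm i\theta/2}$ has nonnegative real and imaginary parts and modulus less than one. The proximal point of $\operatorname{dist}(\cdot,W)$ at $\omega$ is then the projection onto the upper edge of $W$, and the reflection is $e^{\mathrm i\theta}\bar\omega$. Symmetrically, the reflection is $e^{-\mathrm i\theta}\bar\omega$ if $|\omega-\bar a|\le\theta^2$. Accordingly, $2\operatorname{prox}_f-I$ maps $(q+\omega;v)$ to $(e^{\pm\mathrm i\theta}\bar\omega-q;\,-v)$ whenever $\|v\|_\infty\le1$. Using $e^{\mathrm i\theta}\bar a=\bar a+2q(1+\mathrm i)$ and its conjugate, we obtain
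$$(2\operatorname{prox}_f-I)w^{k-1}=w^k+2(-1)^kc\qquad(1\le k\le\tau).\tag{6.1}$$
The complex component of $y^k$ has modulus at most $3\theta^2$, and $q\le\theta^3/2$. Hence
$$(-1)^k\langle c,y^k\rangle\ge\eta/2-3\theta^2q\ge\theta^5/2\ge4\|c\|^2.$$
Thus $\nabla g_0(y^k)=(-1)^kc$, and the right-hand side of (6.1) equals $y^k+\nabla g_0(y^k)$. This proves the claim.

*Step 2: separating $y^\tau$ from the earlier iterates.* Let $\nu:=(1;-1,3,-1)$, so that $\|\nu\|^2=12$. We have $\langle\nu,y^\tau\rangle\ge1-3\theta^2$, while $\langle\nu,y^k\rangle\le3\theta^2-1<0$ for odd $k<\tau$. For even $k=\tau-j$ with $2\le k<\tau$,
$$\langle\nu,y^\tau-y^k\rangle=\theta^2(1-\cos j\theta)+2j\eta\ge\theta^4.$$
Indeed, if $j<2N$, the first term is at least $2\theta^2\sin^2\theta\ge\theta^4$. If $j\ge2N$, the second term is at least $16\pi\theta^4$. Hence $\gamma:=\langle\nu,y^\tau\rangle-\theta^4$ is positive, and $\langle\nu,y^k\rangle\le\gamma$ for $1\le k<\tau$.

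*Step 3: the function $g$.* Define
$$g(y):=g_0(y)+\tfrac1{96}\max\{\langle\nu,y\rangle-\gamma,0\}^2.$$
This function is convex with a $\frac12$-Lipschitz gradient, and the origin minimizes both $f$ and $g$. By Step 2, replacing $g_0$ by $g$ changes nothing before the $y$-subproblem of iteration $\tau$.

Let $\sigma:=\theta^4/60$ and $\tilde y:=y^\tau-\sigma\nu$. Since $\langle c,\nu\rangle=-\eta<0$, we still have $\nabla g_0(\tilde y)=c$. Therefore
$$\nabla g(\tilde y)=c+\tfrac1{48}(\theta^4-12\sigma)\nu=c+\sigma\nu.$$
Thus $\tilde y+\nabla g(\tilde y)=y^\tau+c$, so $\tilde y$ solves that subproblem. The new value of $w$ is $w^\tau-2\sigma\nu$, whose last coordinate is $1+2\sigma$. For $t=\tau+1$ it follows that $x_5^t=2\sigma$, so both errors are at least $\theta^4/30$. Finally, $t\ge1/(32\theta^5)$ gives $\theta^4\ge t^{-4/5}/16$. □

## 7 Conclusion

When the nonsmooth function is separable, the original Peaceman-Rachford splitting method attains the optimal worst-case order $O(1/t)$ at its last iterate, for every $\mu>0$ and in every dimension. It needs no averaging, relaxation or skipping step. If both functions are also piecewise linear-quadratic, the convergence is linear. For general $f$ the objective errors remain summable, but the worst-case $O(1/t)$ bound for the last iterate fails.

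Two quantitative questions are left open here: the best value of the constant $C$, and the best power of $1+\mu L$ in the objective estimate. It would also be of interest to know whether Theorem 4.1 extends to particular nonseparable functions, such as the group lasso penalty or the nuclear norm.

## References

[1] H. Abbaszadehpeivasti and M. Zamani, *On the convergence rate of the Douglas-Rachford splitting algorithm*, arXiv:2509.06676, 2025.

[2] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, 205 (2016), pp. 133-148.

[3] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137-150.

[4] L. Briceño-Arias and F. Roldán, *Optimal leveraging of smoothness and strong convexity for Peaceman-Rachford splitting*, arXiv:2601.12190, 2026.

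[5] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems*, arXiv:2501.07807, 2025.

[6] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115-163.

[7] D. Davis and W. Yin, *Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions*, Math. Oper. Res., 42 (2017), pp. 783-805; arXiv:1407.5210.

[8] P. Giselsson, *Tight global linear convergence rate bounds for Douglas-Rachford splitting*, arXiv:1506.01556, 2015.

[9] D. Goldfarb, S. Ma and K. Scheinberg, *Fast alternating linearization methods for minimizing the sum of two convex functions*, Math. Program., 141 (2013), pp. 349-382.

[10] D. Han and X. Yuan, *Convergence analysis of the Peaceman-Rachford splitting method for nonsmooth convex optimization*, manuscript, 2013.

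[11] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964-979.

[12] K. Liu and J. Hu, *Sharp last-iterate objective bounds for Douglas-Rachford splitting*, arXiv:2612.01305, 2026.

[13] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study, 14 (1981), pp. 206-214.

[14] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., 27 (2017), pp. 1283-1313.

[16] K. van Treek, J. F. Peña, J. C. Vera and L. F. Zuluaga, *Linear convergence and error bounds for optimization without strong convexity*, arXiv:2510.27540, 2025.
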